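# A Speed Limit for Open-Ended Task Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Open-ended optimizers grow a tree of tasks by mutation and judge them through noisy feedback. Generate-Select-Refine (GSR) waits until a task is well resolved before mutating it. We ask how well a task needs to be resolved, and whether any other search of the tree can do better. We prove a speed limit for all adaptive algorithms when children inherit their parent's score.

Suppose mutation effects have mean $-\mu\le0$ and variance $s^2$. In the weak-mutation regime, the optimal gain from $M$ mutations and $n$ noisy queries is, up to absolute constants,

$$\min\{\,s^{3/2}M^{3/4}n^{1/4},\ \ n(s^2/\mu)^3\,\}.$$

A single lineage tested at the right intervals attains this gain, while resolving every parent is polynomially slower. The same argument locates a heavy-tail threshold at the fourth moment. It also determines the cost of optimizing $d$ editable fields by blind mutation.

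## 1 Introduction

GSR, due to Adachi, Suzuki and Ziomek [1], discovers tasks by mutating an *anchor* task and comparing the children through committee votes. Its scheduler contains a *gate*: the anchor is mutated only once its confidence interval is as narrow as the current mutation scale. The analysis assumes that any resolved anchor, good or bad, has a near-optimal child with probability at least $\delta_+$ [1, Condition 4.4].

That assumption leaves out inheritance, and with inheritance it is unclear whether the gate helps. An algorithm could mutate tasks it has never evaluated, keep many uncertain lineages alive, or learn about a task through its descendants. We therefore ask:

> *How precisely must an anchor be resolved before it is mutated, and how fast can any algorithm climb the mutation tree?*

The difficulty is that evaluations are shared along lineages. One query carries information about arbitrarily many mutations, so their testing costs cannot simply be added.

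**Our contributions.**

1. We bound the gain of every adaptive algorithm by the maximum of an explicit random walk (Theorem 4.1).
2. We find the optimal trade-off between generation and evaluation, and the gate width that attains it (Theorem 4.2, Proposition 4.3).
3. We obtain a fourth-moment threshold for heavy-tailed mutations (Theorem 4.4) and a tight bound for tasks with editable fields (Theorem 4.5).

### 1.1 Related Work

We know of no earlier tight bound for unrestricted search of a mutation tree under noisy evaluation.

**Search in random trees** has algorithm-independent lower bounds [4, 5], following the analyses in [2, 3]. There, a visit reveals a node's value exactly.

**Noisy selection** has been analyzed for particular rules: evolution strategies [6], large branching populations [7], and acceptance rules for LLM self-improvement [8]. Balancing mutation size against noise is a familiar idea in this literature. The lower bound in [9] covers a restricted family of evolution strategies.

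**Information limits on adaptation** [10, 11] bound progress by the amount of selection. Counting bits in this way is polynomially loose here (§4.2).

**Independent candidates** are studied in A/B testing [12] and in the search for a biased coin [13]. They share no ancestry.

**Noisy OneMax** is our model of editable fields. Without noise, unbiased mutation needs $\Theta(d\log d)$ evaluations [14]. With noise variance $\sigma^2$, resampling gives $\tilde O(\sigma^2d)$ [15], and a standard mutation-only algorithm fails for large $\sigma$ [16]. We prove the tight order $\sigma^2d\log d$ over all algorithms based on unbiased mutation.

Our proofs use the standard bandit change of measure [18] and Kingman's inequality [19].

## 2 Problem Setting

### 2.1 Tasks, mutations, and queries

**Tasks.** Each task $v$ has a hidden score $\theta_v$ in a Borel set $\Theta\subseteq\mathbb R$. It plays the role of the Bradley–Terry score in [1], with the inner optimization regarded as complete. The seed has score $0$.

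**Mutations.** There are countably many operators $o$. Applying $o$ to a task of score $x$ creates a child of score $\Psi_o(x,\xi)$, where $\xi$ is fresh randomness. We assume the following throughout.

**Condition 2.1 (Inheritance).** Every map $\Psi_o(\cdot,\xi)$ is 1-Lipschitz.

The main example is the *additive generator*, whose child has score $x+X$ for an independent copy of an effect $X$.

**Queries.** We allow both kinds of feedback in [1].

- A *vote* on $(u,u')$ prefers $u$ with probability $1/(1+e^{\theta_{u'}-\theta_u})$.
- A *rating* of $u$ returns $\theta_u+\mathcal N(0,2)$. Other variances amount to rescaling the scores.

Noise is independent across queries. Our impossibility results allow both kinds, and our algorithms need only one.

**Algorithms.** An algorithm knows the generator, and it sees only the genealogy and the answers. It makes at most $M<\infty$ mutations and $n$ queries, in any adaptive randomized order, and then outputs a task $\hat v$.

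### 2.2 Gain and resolution

The optimal gain is $G(M,n):=\sup\mathbb E\,\theta_{\hat v}$, with the supremum over all algorithms.

**Definition 2.2 (Critical resolution).** For an additive generator with $\mathbb EX=-\mu\le0$ and $\operatorname{Var}X=s^2>0$, let

$$h:=\min\{\,s^2/\mu,\ (Ms^2/n)^{1/4}\,\},\qquad s^2/0:=\infty .$$

The first term is the scale at which a lineage's drift overtakes its fluctuations. The second is the scale at which the two budgets run out together.

**Definition 2.3 (Gate).** An algorithm is *$\epsilon$-gated* if it mutates a non-seed task only after that task has appeared in at least $\epsilon^{-2}$ queries.

A Hoeffding interval of width $\epsilon$ requires order $\epsilon^{-2}$ queries. GSR's rule thus corresponds to taking $\epsilon$ of the order of the mutation scale.

## 3 Leap-and-Test

A *comparison* is one vote, or the sign of the difference of two ratings. In both cases a task that is ahead by $\Delta$ wins with probability $p(\Delta)$, where $p$ is increasing and

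$$p(-\Delta)=1-p(\Delta),\qquad \Delta/6\le p(\Delta)-\tfrac12\le\Delta/4\quad(0\le\Delta\le1).\tag{1}$$

**Algorithm 1 (Leap-and-Test).** Set $k=\lceil(h/(32s))^2\rceil$ and $r=s\sqrt k$. Let $m$ be the least odd integer with $m\ge100/r^2$. Start with the seed as anchor and repeat while both budgets allow:

1. **Leap.** Grow a chain of $k$ mutations from the anchor, with no queries.
2. **Test.** Compare the tip of the chain with the anchor $m$ times.
3. If the tip wins a majority, make it the anchor.

Output the final anchor.

## 4 Theoretical Analysis

### 4.1 Main bounds

For an integer $N\ge1$, define the weight

$$\omega(z):=\bigl(1+\tfrac12\sqrt N\,|z|\bigr)^{2\operatorname{sgn}z}.$$

**Theorem 4.1 (Speed limit).** *Take any additive generator with $\mathbb EX_+^2<\infty$, any integer $N\ge1$ and any $b\ge0$. Let $(S_j)_{j\ge0}$ be the random walk from $0$ whose steps have the law of $Z=X-b$ reweighted by $\omega(Z)/\mathbb E\omega(Z)$. Then*

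$$G(M,n)\le bM+\Bigl(1+\frac{2n}N\Bigr)\,\mathbb E\sup_{j\ge0}S_j .$$

For $b=0$, the bound does not depend on the number of mutations.

*Proof sketch.* Call a task *settled* once its subtree has been queried $N$ times. Before that, the algorithm can bias its attention towards good values of that task's mutation by at most the weight $\omega$. Below the last settled ancestor, a queried lineage therefore climbs no better, on average, than $(S_j)$. Settling a task above any given level takes $N$ queries to lineages that have crossed it. Integrating over levels gives the bound. Appendix B contains the proof.

**Theorem 4.2 (Generation versus evaluation).** *There is an absolute constant $C$ with the following property. In the setting of Definition 2.2, suppose that $\mathbb E(X+\mu)^4\le\kappa s^4$ and*

$$C\max\{\sqrt\kappa\,s,\ n^{-1/2}\}\le h\le\tfrac18 .$$

*Then, up to absolute constant factors,*

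$$G(M,n)\asymp nh^3=\min\{\,s^{3/2}M^{3/4}n^{1/4},\ n(s^2/\mu)^3\,\},$$

*and Algorithm 1 attains this order.*

The hypothesis is the weak-mutation regime. One mutation is small compared with $h$, one query cannot resolve $h$, and the whole query budget can.

**Proposition 4.3 (Cost of a narrow gate).** *If $X\le Bs$ almost surely, with $B>0$, every $s$-gated algorithm gains at most $Bs(1+2ns^2)$.*

*Proof.* At most $2ns^2$ non-seed tasks have children, so the output has depth at most $1+2ns^2$. ∎

For fixed $B$ and $ns^2\ge1$, this gate loses a factor of order at least $(h/s)^3$. For example, take $X=\pm s$ with equal probabilities, $s$ small, and $M=n=T\ge s^{-2}$. Gated algorithms gain $O(s^3T)$, whereas the optimum is $\Theta(s^{3/2}T)$.

Next, let $X=sY$ for a fixed integrable $Y$ with $\mathbb EY<0$ and $\Pr(Y>0)>0$. Define the speed under free generation by

$$V(s):=\limsup_{n\to\infty}\ \sup_M\,G(M,n)/n .$$

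**Theorem 4.4 (Fourth-moment threshold).** *As $s\to0$:*

*(a) if $\mathbb EY_+^4<\infty$, then $V(s)=\Theta(s^3)$;*

*(b) if $\mathbb EY_+^\alpha=\infty$ for some $\alpha\in(1,4)$, then $V(s)/s^3\to\infty$.*

Finally, consider tasks with $d$ binary editable fields. If $z$ fields are wrong, the score is $s(z_0-z)$, where the seed has $z_0\in[d/4,3d/4]$ wrong fields. Operator $k\in\{0,\dots,d\}$ flips $k$ distinct uniformly random fields, so its mutation ratio in the sense of [1] is $k/d$.

**Theorem 4.5 (Editable fields).** *There are absolute constants $c,C>0$ such that the following holds for $s\le c$ and $d\ge C$. An algorithm that makes at most $e^{cd}$ mutations and outputs the optimal task with probability at least $1/2$ needs*

$$n\ge c\,s^{-2}d\log d .$$

*Conversely, $Cs^{-2}d\log d$ queries and $Cd\log d$ mutations suffice.*

OneMax with Gaussian noise of variance $\sigma^2$ is the case of ratings with $s=\sqrt2/\sigma$. Theorems 4.2, 4.4 and 4.5 are proved in Appendix C.

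### 4.2 Discussion of the theoretical results

**Q. Should the gate be removed?** Its width should be set to order $h$. Algorithm 1 tests at that precision, and in the regime of Theorem 4.2 no archive, population or bandit allocation beats it by more than a constant factor. This is consistent with the regret theorem of [1], which assumes a different generator.

**Q. Can tuning the mutation ratio escape the limit?** If a coarse mutation is a sequence of independent edits, it is already a leap, and Theorem 4.1 applies with $M$ counting edits. Theorem 4.5 allows an adaptively chosen ratio at every mutation.

**Q. Why not count bits?** A deterministic algorithm with $n$ votes has at most $2^n$ possible outputs. For Gaussian effects with $h=s^2/\mu$, each fixed task satisfies $\mathbb Ee^{2\theta_v/h}=1$, which bounds the gain by $O(nh)$. The true order is $nh^3$.

**Q. What if the optimizer can read the fields?** Then it can be much faster. Voting field by field solves OneMax in $O(d\log d)$ evaluations under noise of variance proportional to $d$ [17]. At that noise level, Theorem 4.5 shows that blind mutation needs $\Omega(d^2\log d)$.

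## 5 Conclusion and Limitations

Under inheritance, weak mutations should accumulate to the resolution $h$ before they are tested, and the best possible progress is of order $h^3$ per query.

The constants are not optimized, and we do not claim that Theorem 4.1 is tight uniformly over all mutation laws. The model omits the inner optimization loop. It also treats the generator as blind, so it does not cover an LLM that learns from the history which edits work. We report no experiments.

## References

[1] M. Adachi, Y. Suzuki, J. Ziomek. Open-ended task discovery via Bayesian optimization. arXiv:2605.07572, 2026.

[2] R. Karp, J. Pearl. Searching for an optimal path in a tree with random costs. *Artificial Intelligence*, 1983.

[3] D. Aldous. Greedy search on the binary tree with random edge-weights. *Combin. Probab. Comput.*, 1992.

[4] R. Pemantle. Search cost for a nearly optimal path in a binary tree. *Ann. Appl. Probab.*, 2009.

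[5] L. Addario-Berry, P. Maillard. The algorithmic hardness threshold for continuous random energy models. *Math. Stat. Learn.*, 2020.

[6] D. Arnold, H.-G. Beyer. Local performance of the (1+1)-ES in a noisy environment. *IEEE Trans. Evol. Comput.*, 2002.

[7] C. Desmarais, E. Schertzer, Z. Talyigás. $K$-branching random walk with noisy selection: large population limits and phase transitions. arXiv:2509.26254, 2025.

[8] L. Hu, Y. Tang. The winner's curse in LLM self-improvement loops: selection noise, lock-in, and acceptance rules. arXiv:2610.09239, 2026.

[9] S. Astete-Morales, M.-L. Cauwet, O. Teytaud. Evolution strategies with additive noise: a convergence rate lower bound. *FOGA*, 2015.

[10] M. Kimura. Natural selection as the process of accumulating genetic information in adaptive evolution. *Genetical Research*, 1961.

[11] M. Hledík, N. Barton, G. Tkačik. Accumulation and maintenance of information in evolution. *PNAS*, 2022.

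[12] E. Azevedo, A. Deng, J. Montiel Olea, J. Rao, E. G. Weyl. A/B testing with fat tails. *J. Political Economy*, 2020.

[13] K. Chandrasekaran, R. Karp. Finding a most biased coin with fewest flips. *COLT*, 2014.

[14] P. K. Lehre, C. Witt. Black-box search by unbiased variation. *Algorithmica*, 2012.

[15] Y. Akimoto, S. Astete-Morales, O. Teytaud. Analysis of runtime of optimization algorithms for noisy functions over discrete codomains. *Theoret. Comput. Sci.*, 2015.

[16] T. Friedrich, T. Kötzing, M. Krejca, A. Sutton. The compact genetic algorithm is efficient under extreme Gaussian noise. *IEEE Trans. Evol. Comput.*, 2017.

[17] J. Rowe, Aishwaryaprajna. The benefits and limitations of voting mechanisms in evolutionary optimisation. *FOGA*, 2019.

[18] E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

[19] J. F. C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 1962.

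[20] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

## Appendix A. Preliminary

**Divergences.** Densities satisfy $\int(\sqrt f-\sqrt{f'})^2\le\mathrm{KL}(f\|f')$. Bernoulli laws whose log-odds differ by $\delta$ have divergence at most $\delta^2/8$. Gaussians of variance 2 whose means differ by $\delta$ have divergence $\delta^2/4$.

**Kingman's inequality [19].** A random walk from $0$ with step mean $-a<0$ and step variance $\tau^2$ has expected supremum at most $\tau^2/(2a)$. In Theorem 4.1, if $\mathbb E[Z\omega(Z)]<0$, this gives

$$\mathbb E\sup_jS_j\le\frac{\mathbb E[Z^2\omega(Z)]}{2\,|\mathbb E[Z\omega(Z)]|}.\tag{2}$$

**Sampling without replacement [20].** Let $A$ count the marked items among $k$ drawn from a population with marked fraction $q$. For $\lambda,t>0$,

$$\mathbb E\lambda^A\le(1-q+q\lambda)^k,\qquad\Pr(|A-kq|\ge t)\le2e^{-2t^2/k}.\tag{3}$$

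## Appendix B. The speed limit

### B.1 Settled tasks

Label every potential task by the operators and birth ranks along its lineage. Draw all the independent variables $\xi_v$ in advance. Write $v^-$ for the parent of $v$, and $\mathcal T$ for the set of non-seed tasks that the algorithm creates. Subtrees and lineages include the task itself.

List the queried tasks as *visits* $u_1,\dots,u_{2n}$, two per query. The seed fills the second slot of a rating and any unused slots. Append $N$ visits to $\hat v$, which receive no answers.

A task is *settled at visit $i$* if it is the seed, or if at least $N$ of $u_1,\dots,u_{i-1}$ lie in its subtree. Ancestors of settled tasks are settled. Let $a_i$ be the deepest task on the lineage of $u_i$ that is settled at $i$.

Fix a Borel target set $H\subset\Theta$ with $0\notin H$. Visit $i$ is *live* if no task settled at $i$ has its score in $H$. For a non-seed task $v$, let $K_v$ count the live visits to its subtree at which $v$ is unsettled. Thus $K_v\le N\,\mathbf 1\{v\in\mathcal T\}$.

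Call a bounded function $g:\Theta\to[0,\infty)$ *admissible* if

$$g(y')\le\bigl(1+\tfrac12\sqrt N\,|y-y'|\bigr)^2g(y)\qquad\text{for all }y,y'\in\Theta.\tag{4}$$

**Lemma B.1 (Limited selection).** *Fix $v$, the algorithm's internal randomness, and all $\xi_u$ with $u\ne v$. Let $g(y)$ be the expectation of $K_v$ when $\theta_v$ is set to $y$. Then $g$ is admissible.*

*Proof.* Scores outside the subtree of $v$ do not depend on $y$. Scores inside it are 1-Lipschitz in $y$, by Condition 2.1.

Call a visit *open* if it is live and $v$ is unsettled at it. Open visits form an initial segment. An unsettled task has no settled descendants, so whether visit $i$ is open is a function of $u_1,\dots,u_{i-1}$ that does not involve $y$.

Record the answer to query $t$ only if visit $2t$ is open. This is decided before the answer is drawn. All answers preceding an open visit are recorded, so $K_v$ is a function of the record, and it is the same function for every $y$. Let $f_y$ be the density of the record.

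Put $\delta=|y-y'|$. Suppose a query has $l\in\{0,1,2\}$ visits in the subtree. The divergence between its answer laws under $y$ and $y'$ is at most $(l\delta)^2/8\le l\delta^2/4$ for a vote, and at most $l\delta^2/4$ for a rating. Over recorded queries, the numbers $l$ sum to at most $K_v$. The chain rule gives

$$\mathrm{KL}(f_y\|f_{y'})\le\delta^2g(y)/4 .$$

By the triangle inequality in $L^2$ and the bound $K_v\le N$,

$$\sqrt{g(y')}-\sqrt{g(y)}\le\bigl\|\sqrt{K_v}\,(\sqrt{f_{y'}}-\sqrt{f_y})\bigr\|_2\le\sqrt{N\,\mathrm{KL}(f_y\|f_{y'})}\le\tfrac12\sqrt N\,\delta\sqrt{g(y)} .$$

This is (4). ∎

**Lemma B.2 (Reaching a target).** *Let $\psi,\varepsilon:\Theta\to[0,1]$ be measurable, with $\psi=1$ on $H$. Suppose that for every $x\notin H$, every operator $o$ and every admissible $g$, the child score $x'=\Psi_o(x,\xi)$ satisfies*

$$\mathbb E\bigl[g(x')\,\bigl(\psi(x')-\varepsilon(x')-\psi(x)\bigr)\bigr]\le0.\tag{5}$$

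*Then every algorithm satisfies*

$$\Pr(\theta_{\hat v}\in H)\le\frac1N\sum_{i=1}^{2n+N}\mathbb E\bigl[\psi(\theta_{a_i})\mathbf 1\{\theta_{a_i}\notin H\}\bigr]+\mathbb E\sum_{v\in\mathcal T}\varepsilon(\theta_v).\tag{6}$$

*Proof.* Let $J_i$ indicate that the lineage of $u_i$ contains a score in $H$.

**Step 1: success requires $N$ live visits to lineages that meet the target.** We claim that

$$N\,\mathbf 1\{\theta_{\hat v}\in H\}\le\sum_{i\text{ live}}J_i .$$

If all visits are live, the $N$ appended visits give this. Otherwise, consider the first visit that is not live. Some non-seed task with score in $H$ is settled at that visit. Its subtree has received $N$ earlier visits, all live and all with $J_i=1$.

**Step 2: telescope along each lineage.** Let $F_v$ indicate that no strict ancestor of $v$ has its score in $H$. At a live visit $i$, the lineage of $a_i$ avoids $H$. Follow the path from $a_i$ to $u_i$, stopping at the first score in $H$ if there is one. The final value of $\psi$ is at least $J_i$.

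The tasks entered on this path are exactly those $v$ for which $F_v=1$ and visit $i$ counts in $K_v$. Summing over live visits gives

$$\sum_{i\text{ live}}J_i\le\sum_{i\text{ live}}\psi(\theta_{a_i})+\sum_vF_vK_v\bigl(\psi(\theta_v)-\psi(\theta_{v^-})\bigr).$$

**Step 3: take expectations one mutation at a time.** Condition on the variables fixed in Lemma B.1. They determine $F_v$ and $\theta_{v^-}$, and they are independent of $\xi_v$. If $F_v=1$, then $\theta_{v^-}\notin H$. Lemma B.1 and (5) therefore give

$$\mathbb E\bigl[F_vK_v(\psi(\theta_v)-\psi(\theta_{v^-}))\bigr]\le\mathbb E[K_v\,\varepsilon(\theta_v)]\le N\,\mathbb E[\mathbf 1\{v\in\mathcal T\}\,\varepsilon(\theta_v)].$$

We may sum over $v$ because $\sum_vK_v\le NM$. Live visits have $\theta_{a_i}\notin H$, so dividing by $N$ yields (6). ∎

The tasks $a_i$ do not depend on $H$. This is what lets us add (6) over many targets.

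### B.2 Proof of Theorem 4.1

Let $W=\sup_jS_j$, and assume $\mathbb EW<\infty$, since otherwise there is nothing to prove. For $\ell\ge0$, define the deterministic quantities

$$H=(\ell,\infty),\qquad\psi_\ell(x)=\Pr(x+W>\ell),\qquad\varepsilon_\ell(x)=\psi_\ell(x)-\psi_\ell(x-b).$$

The function $\psi_\ell$ is nondecreasing and equals 1 on $H$.

Fix $x\le\ell$, and put $D(z)=\psi_\ell(x+z)-\psi_\ell(x)$. Conditioning on the first step of the walk gives $\mathbb E[\omega(Z)D(Z)]=0$. The left side of (5) is $\mathbb E[g(x+b+Z)D(Z)]$. By (4):

- for $z\ge0$, we have $D(z)\ge0$ and $g(x+b+z)\le\omega(z)g(x+b)$;
- for $z\le0$, we have $D(z)\le0$ and $g(x+b+z)\ge\omega(z)g(x+b)$.

So the left side of (5) is at most $g(x+b)\,\mathbb E[\omega(Z)D(Z)]=0$, and (6) holds for each $\ell$. For every real $x$,

$$\int_0^\infty\psi_\ell(x)\mathbf 1\{x\le\ell\}\,d\ell\le\mathbb EW,\qquad\int_0^\infty\varepsilon_\ell(x)\,d\ell\le b .$$

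Integrating (6) over $\ell$ gives $\mathbb E(\theta_{\hat v})_+\le(1+2n/N)\,\mathbb EW+bM$. ∎

## Appendix C. Tight bounds

### C.1 Proof of Theorem 4.2

Take $C=640$, and note that $\kappa\ge1$.

**Step 1: upper bound.** Set $N=\lfloor(8h)^{-2}\rfloor\ge1/(128h^2)$ and $\eta=\sqrt N/2\le1/(16h)$. Set $b=s^2/h-\mu\ge0$. Either $b=0$ or $Ms^2=nh^4$, so $bM\le nh^3$.

The variable $Z=X-b$ satisfies

$$\mathbb EZ=-s^2/h,\qquad\mathbb EZ^2\le2s^2,\qquad\mathbb EZ^4\le16\kappa s^4,\qquad\mathbb E|Z|^3\le6\sqrt\kappa\,s^3 .$$

For all real $z$,

$$z\omega(z)\le z+2\eta z^2+\eta^2|z|^3,\qquad z^2\omega(z)\le2z^2+2\eta^2z^4 .$$

Since $h\ge\sqrt\kappa s$, it follows that $\mathbb E[Z\omega(Z)]\le-s^2/(2h)$ and $\mathbb E[Z^2\omega(Z)]\le5s^2$. By (2), $\mathbb E\sup_jS_j\le5h$. Theorem 4.1 and $nh^2\ge1$ now give

$$G(M,n)\le nh^3+5h(1+256nh^2)=O(nh^3).$$

**Step 2: gain of one round of Algorithm 1.** We have $h/32\le r\le h/16$ and $k\ge400\kappa$. The effect $\Delta$ of a leap has variance $r^2$ and mean $-k\mu\ge-r^2/h\ge-r/16$. Since $\mathbb E|X+\mu|^3\le\sqrt\kappa s^3$, the Berry–Esseen theorem gives

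$$\Pr(|\Delta|<r/2)\le(2\pi)^{-1/2}+2\sqrt{\kappa/k}\le\tfrac12 .$$

Let $P(\Delta)$ be the probability of accepting the tip. By (1), $P-\frac12$ is odd and increasing. Hoeffding's inequality gives $P(r/2)\ge1-e^{-mr^2/72}\ge3/4$. The expected gain of a round is therefore

$$\mathbb E[\Delta P(\Delta)]=\tfrac12\mathbb E\Delta+\mathbb E\bigl[|\Delta|\,(P(|\Delta|)-\tfrac12)\bigr]\ge-\frac r{32}+\frac r{16}=\frac r{32}.$$

**Step 3: number of rounds.** We have $M/k=Ms^2/r^2\ge nh^2$ and $n/(2m)\ge nh^2/(204\cdot32^2)\ge1$. The budgets thus allow $\Omega(nh^2)$ rounds, for a total gain of $\Omega(nh^3)$. ∎

### C.2 Proof of Theorem 4.4

Constants in this proof may depend on the law of $Y$.

**Step 1: upper bound in (a).** Write $\omega_\beta(y)=(1+\beta|y|)^{2\operatorname{sgn}y}$. By dominated convergence, $\mathbb E[Y\omega_{\beta_0}(Y)]<0$ for some $\beta_0>0$.

Take $b=0$ and $N=\lfloor(2\beta_0/s)^2\rfloor$. Then $\omega(X)=\omega_\beta(Y)$, where $\beta=s\sqrt N/2\in[\beta_0/2,\beta_0]$ for small $s$. Moreover,

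$$y\omega_\beta(y)\le y\omega_{\beta_0}(y),\qquad y^2\omega_\beta(y)\le y_+^2(1+\beta_0y_+)^2+4/\beta_0^2 .$$

Since $\mathbb EY_+^4<\infty$, (2) gives $\mathbb E\sup_jS_j=O(s)$. Theorem 4.1 gives $V(s)=O(s/N)=O(s^3)$.

**Step 2: a threshold test.** Suppose a leap has effect $\Delta$ with $\Pr(\Delta\ge r)\ge q$, where $0<r\le1$. Make $\lceil72r^{-2}\log(1/\zeta)\rceil$ comparisons, and accept the tip if it wins a fraction at least $\frac12+r/12$.

By (1) and Hoeffding's inequality, a tip with $\Delta\ge r$ is rejected with probability at most $\zeta$. A tip with $\Delta\le0$ is accepted with probability at most $\zeta$. The expected gain of a round is at least

$$rq(1-\zeta)-\zeta\,\mathbb E|\Delta|.\tag{7}$$

For (a), use one mutation per leap. Take $r=sa$, where $a>0$ and $\Pr(Y\ge a)>0$, and let $\zeta$ be a small constant. A round gains $\Omega(s)$ and costs $O(s^{-2})$ queries, so $V(s)=\Omega(s^3)$.

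**Step 3: part (b).** Fix $\alpha'\in(\alpha,4)$. Since $\mathbb EY_+^\alpha=\infty$, there are arbitrarily large $a$ with $\Pr(Y>a)\ge a^{-\alpha'}$. For such an $a$ and $s\le2/a$, use leaps of length $k=\lfloor a/(4\mathbb E|Y|)\rfloor$, and set $r=sa/2$.

The $k$ events $\{Y_i>a,\ \sum_{l\ne i}|Y_l|\le a/2\}$ are disjoint, and each implies $\Delta\ge r$. By independence and Markov's inequality, each has probability at least $a^{-\alpha'}/2$. So we may take $q=ka^{-\alpha'}/2$.

With $\zeta=q/2$ and $\mathbb E|\Delta|\le r/2$, the gain (7) is at least $rq/4$. Hence

$$\liminf_{s\to0}V(s)/s^3=\Omega\bigl(a^{4-\alpha'}/\log a\bigr).$$

Let $a\to\infty$. ∎

### C.3 Proof of Theorem 4.5

**Step 1: inheritance.** By symmetry, the counts of wrong fields evolve on the tree by $z'=z+k-2A$. Here $A$ is the size of the intersection of $\{1,\dots,z\}$ with a fresh uniform $k$-subset of $\{1,\dots,d\}$. For a fixed subset, changing $z$ by one changes $z'$ by one. So Condition 2.1 holds.

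**Step 2: targets.** Let $N=\lfloor(2^{19}s)^{-2}\rfloor$, which is at least 1 for small $c$. Let $y(z)=\min\{z,d-z\}$. For integers $0\le j\le\sqrt d$, put

$$H_j=\{y\le j\},\qquad\phi_j(y)=64\,\frac{j+1}d\,8^{-(y-j)} .$$

Let $\psi_j=1$ on $H_j$ and $\psi_j=\phi_j(y)$ elsewhere. For large $d$, $\psi_j\le1$ and the seed lies outside $H_j$. We verify (5) with a constant slack $\varepsilon=e^{-\Omega(d)}$.

Replacing $z$ by $d-z$, or $k$ by $d-k$, reflects the law of $z'$. Reflection preserves both $\psi_j$ and admissibility, and the case $k=0$ is trivial. We may therefore assume $j<z\le d/2$ and $1\le k\le d/2$.

Let $g$ be admissible and nonzero, hence positive. Write $\mathbb E_g$ and $\Pr_g$ for the law of $z'$ reweighted by $g$. The support of $z'$ has diameter at most $2k$. By (4), the reweighting density is at most

$$e^{2ks\sqrt N}\le\min\{2^k,\ e^{d/2^{19}}\}.$$

**Step 3: parents with $z>d/256$.** Here $\mathbb Ez'\in[z,d/2]$. By (3), $\Pr(|z'-\mathbb Ez'|\ge d/512)\le2e^{-d/2^{18}}$. Outside this event, $y(z')\ge d/512$. Hence

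$$\mathbb E_g\psi_j(z')\le2e^{-d/2^{19}}+\phi_j(d/512)=e^{-\Omega(d)} .$$

**Step 4: parents with $q:=z/d\le1/256$.** By (3), for every $\lambda>0$,

$$\mathbb E_g\lambda^{z-z'}\le\bigl[2(\lambda^{-1}+q\lambda)\bigr]^k .$$

Taking $\lambda=8$ gives $\mathbb E_g\phi_j(z')\le\phi_j(z)/2$.

Now let $l=z-j\ge1$, so that $q\le l(j+1)/d$. Taking $\lambda=q^{-1/2}$ and applying Markov's inequality gives

$$\Pr\nolimits_g(z'\le j)\le4q^{(l+1)/2}\le4\,\frac{j+1}d\,l\,16^{-(l-1)}\le\frac{\phi_j(z)}2 .$$

Since $d-z'\ge d/4$, we have $\psi_j(z')\le\mathbf 1\{z'\le j\}+\phi_j(z')+\phi_j(d/4)$. Therefore $\mathbb E_g\psi_j(z')\le\psi_j(z)+e^{-\Omega(d)}$. Together with Step 3, this proves (5).

**Step 5: sum over targets.** The optimum lies in every $H_j$, and $M\varepsilon\le1/4$ for small $c$ and large $d$. Write $y_i$ for the value of $y$ at $a_i$. Then (6) gives

$$\frac14\le\frac{64(j+1)}{Nd}\sum_{i=1}^{2n+N}\mathbb E\bigl[8^{-(y_i-j)}\mathbf 1\{y_i>j\}\bigr].$$

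Multiply by $d/(j+1)$ and sum over $0\le j\le\sqrt d$:

$$\frac{d\log d}8\le\frac{64}7\Bigl(1+\frac{2n}N\Bigr).$$

Thus $n=\Omega(Nd\log d)=\Omega(s^{-2}d\log d)$.

**Step 6: a matching algorithm.** In each round, flip one field of the anchor and run an asymmetric sequential test, in the spirit of [13]. Let $\lambda=\log\frac{p(s)}{1-p(s)}$. By (1), both $\lambda$ and $2p(s)-1$ are $\Theta(s)$.

Track the child's wins minus its losses against the anchor. Reject it at $-\lceil1/\lambda\rceil$, and make it the anchor at $\lceil3\log d/\lambda\rceil$. The gambler's-ruin bound and Wald's identity give:

- A worse child is accepted with probability at most $d^{-3}$, and its test has expected length $O(s^{-2})$.
- A better child is accepted with probability at least $1/2$, and its test has expected length $O(s^{-2}\log d)$.

The anchor's count $z_t$ therefore satisfies $\mathbb Ez_{t+1}\le(1-\frac1{2d})\mathbb Ez_t+d^{-3}$, so

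$$\mathbb Ez_t\le de^{-t/(2d)}+2d^{-2}.$$

After $R=\lceil4d\log d\rceil$ rounds, the anchor is optimal with probability at least $1-3/d$. The expected number of queries is

$$O(s^{-2})\sum_{t<R}\Bigl(1+\frac{\mathbb Ez_t}d\log d\Bigr)=O(s^{-2}d\log d).$$

Stopping at four times this bound leaves a success probability of at least $3/4-3/d\ge1/2$. ∎
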